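# Universal investment in IID markets with taxes and other history dependent costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study growth optimal investment in $d$ assets when the fraction of a sale that the investor keeps may depend, in any way, on the market history since those shares were bought. Redemption fees and capital gains taxes assessed lot by lot have this form. The cost rule is known, and the market outcomes are independent and identically distributed (IID) on a countable set with an unknown distribution.

Suppose the fraction kept is bounded above and away from zero, and varies by a factor of at most $1+\delta$ among lots of the same asset. We show that there is a policy whose expected log wealth after $n$ periods is within $O\big((\delta d)^{2/3}n^{1/3}+d\log^3(dn)\big)$ of that of the best policy that knows the distribution. The first term is sharp in the worst case over cost rules: for every $d\ge2$ and $0<\delta\le1$ we give a rule with a matching lower bound for large $n$. For a flat tax with loss rebates, given a bank account and price relatives bounded away from zero, the shortfall can be made $O(\log^3 n)$ in every market in which each stock can rise. The policies come from a minimax argument and are not claimed to be computationally efficient.

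## 1 Introduction

Kelly (1956) and Breiman (1961) showed that wealth in a frictionless IID market grows fastest when it is rebalanced in every period to the portfolio with the largest expected log return. Cover (1991) showed that the investor need not know the distribution: one policy trails the best constant rebalanced portfolio by only $O(d\log n)$ in log wealth. This order is optimal (Ordentlich and Cover, 1998), and it can now be attained with work per period independent of $n$ (Jouanne et al., 2026).

Less is known when trading is costly. Blum and Kalai (1999) extended Cover's guarantee to proportional costs, but constant rebalancing is then no longer optimal. Iyengar (2004) competes instead with no-trade intervals, which are nearly optimal in two-asset IID markets, and leaves larger markets open. Vanli et al. (2016) optimize threshold policies in discrete IID markets. For Markov markets with proportional costs, Györfi and Vajda (2008) construct growth optimal policies, and Györfi and Walk (2012) construct such policies from data. Wan et al. (2024) bound the regret in finite Markov decision problems driven by exogenous noise.

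In these market models all shares of an asset are interchangeable. Under a capital gains tax they are not. The charge on a sale depends on when and at what price the shares were bought, so the investor must keep track of every lot, and the dimension of the state grows with time. This *exact basis* problem has been studied for a known distribution by Constantinides (1983), Dybvig and Koo (1996), DeMiguel and Uppal (2005), Haugh et al. (2016), and Dimitrov and Kühn (2026). We know of no earlier regret bound against its optimal policy when the distribution is unknown.

Here we allow any number of assets and any bounded proportional charge that depends on the history of the lot sold. We determine the worst-case price of not knowing the distribution. For $0<\delta\le1$ and large $n$ it is of order
$$(\delta d)^{2/3}\,n^{1/3},$$
where $\delta$ measures how much the charge can vary among lots of one asset. Theorem 1 gives the upper bound for every such rule, uniformly over IID markets on a countable outcome set. Theorem 3 gives the lower bound for a rule built for the purpose. Thus memory in the costs can destroy logarithmic regret even with two assets. Nevertheless the loss per period is always $O(n^{-2/3})$, below the usual statistical rate $n^{-1/2}$. Particular rules are easier: the bound is polylogarithmic for ordinary proportional costs, where $\delta=0$, and Theorem 2 gives a market dependent polylogarithmic bound for the standard flat tax.

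It is useful to compare our argument with that of Iyengar (2004). His guarantee holds for individual sequences, and it requires a small class of policies whose portfolios vary continuously. Ours holds only for IID markets, but the comparison is with all policies, and we need no description of the optimal one. We show that, in a frictionless market of shadow prices, any policy can be tracked by a small random sample of its lots. If the sample is slightly enlarged, selling shares causes no tracking loss. A loss is incurred only when lots are grouped, and old lots are regrouped rarely. This is the content of Lemmas 3 and 4, and it produces the exponent $1/3$.

The other tools are borrowed. Shadow prices for transaction costs appear in Cvitanić and Karatzas (1996). Sparsifying by sampling is Maurey's method (Pisier, 1981), and the binary grouping is that of Bentley and Saxe (1980). Barron and Cover (1988) bounded the value of side information by mutual information. Bounding Bayesian regret by the chain rule, and then applying a minimax theorem, follows Russo and Van Roy (2016) and Bubeck et al. (2015).

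Section 2 describes the market. Section 3 constructs the universal policies, Section 4 proves the lower bound, and Section 5 lists some open questions.

## 2 Market model

There are $d\ge2$ assets, traded at dates $t=0,1,\dots$. Between dates $t-1$ and $t$ an outcome $\omega_t$ is drawn from a countable set $\Omega$. It determines a price relative vector $\mathbf x_t=\mathbf x(\omega_t)\in(0,\infty)^d$ and may contain other data. Prices are $P_t(i)=\prod_{k\le t}x_k(i)$, and we write $\omega_1^t=(\omega_1,\dots,\omega_t)$. A *market* is a distribution $\mu$ on $\Omega$ with $\mathbf E|\log\max_i x(i)|<\infty$, under which the outcomes are IID. Logarithms are natural.

The shares of asset $i$ bought at date $s$ form the *lot* $\ell=(i,s)$, and we put $P_t(\ell)=P_t(i)$. One such share costs $P_s(i)$. When sold at a date $t>s$ it nets
$$F_t(\ell)=c_i(\omega_{s+1},\dots,\omega_t)\,P_t(i). \tag{1}$$
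The *cost rule* $c$ is known to the investor.

**Assumption 1** *There are $\Gamma\ge1$ and $0\le\delta\le\Gamma^2-1$ such that, for every asset $i$ and all non-empty finite outcome sequences $w,w'$,*
$$\Gamma^{-1}\le c_i(w)\le\Gamma,\qquad c_i(w)\le(1+\delta)\,c_i(w').$$

Commissions at rate $\lambda_i$ on purchases and sales correspond to $c_i=(1-\lambda_i)/(1+\lambda_i)$ and $\delta=0$. A tax on realized gains corresponds to
$$c_i=1-\tau\,\big(1-P_s(i)/P_t(i)\big)^+.$$
Here the rate $\tau\in[0,\tau_{\max}]$, $\tau_{\max}<1$, may be any function of the asset, the holding period and the gain, and $\delta=\tau_{\max}/(1-\tau_{\max})$. Values $c_i>1$ represent rebates on losses. Rules that link different lots, such as loss carry-forward, are outside the model. Unless stated otherwise, $C$ denotes a constant that depends only on $\Gamma$.

A *book* is a non-negative vector of share holdings indexed by lots. A *policy* chooses the book $q_t$ held after trading at date $t$, as a function of $\omega_1^t$. It must satisfy $q_t(i,s)\le q_{t-1}(i,s)$ for $s<t$, and
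$$\sum_i q_t(i,t)P_t(i)=\sum_{\ell=(i,s):\,s<t}\big(q_{t-1}(\ell)-q_t(\ell)\big)F_t(\ell). \tag{2}$$
At $t=0$ the right side of (2) is the initial dollar. Wealth is measured net of all charges: $S_0=1$ and $S_t=q_{t-1}\cdot F_t$.

Let $\pi^0$ be the policy that sells everything at each date and splits the proceeds equally. Its wealth $S^0$ and the wealth $S$ of any policy satisfy
$$S^0_T\ge\prod_{t\le T}\frac{\max_i x_t(i)}{\Gamma d},\qquad 0<S_T\le\prod_{t\le T}\Gamma\max_i x_t(i). \tag{3}$$
For a fixed horizon $T$ the policies form a convex set that is compact and metrizable under pointwise convergence, and $S_T$ is linear and continuous on it. By (3) and Fatou's lemma,
$$V_T(\mu)=\max_\pi\mathbf E\log S_T^\pi$$
is finite and attained.

**Lemma 1**

(a) *Given a policy and a date $t$, an investor with $S_t$ dollars in cash at date $t$ can secure wealth at least $\Gamma^{-3}S_n$ at every date $n\ge t$.*

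(b) *The optimal growth rate $g(\mu)=\lim_n V_n(\mu)/n$ exists, and $ng-3\log\Gamma\le V_n\le ng$.*

(c) *The regret $R_n(\pi,\mu)=ng(\mu)-\mathbf E\log S_n^\pi$ satisfies $R_t\le R_n+3\log\Gamma$ for $t\le n$.*

**Proof:** By (2), $q_t\cdot P_t\le\Gamma S_t$. So the investor can buy $\Gamma^{-1}$ replacement shares for each share in $q_t$. Selling them when the original share is sold nets at least $\Gamma^{-3}$ times the original proceeds. All later lots can therefore be copied in the proportion $\Gamma^{-3}$, with any surplus left in asset 1. This proves (a).

By (a) and independence, every policy satisfies
$$\mathbf E\log S_n\le\mathbf E\log S_t+V_{n-t}+3\log\Gamma. \tag{4}$$
Selling out and restarting shows that $V_n$ is superadditive, and (4) shows that $V_n+3\log\Gamma$ is subadditive. Fekete's lemma gives (b). Part (c) follows from (4) and (b). ∎

By (b), the regret is within a constant of the shortfall from the best policy that knows both $\mu$ and $n$.

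## 3 Universal investment with history dependent costs

We first fix a horizon $T$. Let $Q$ be any distribution on $\Omega^T$ under which each $\log\max_i x_t(i)$ is integrable. As in Section 2, some policy maximizes $\mathbf E_Q\log S_T$. Call its terminal wealth $S^Q_T$. Statements that involve $Q$ refer to histories of positive $Q$-probability.

**Lemma 2** *There are positive, finite, adapted shadow prices $Z_t$ for cash and $Y_t(\ell)$ for lots bought before date $t$ with the following properties. Put $\bar Y_t(\ell)=\mathbf E_Q[Y_{t+1}(\ell)\mid\omega_1^t]$ for $t<T$ and lots bought at or before date $t$.*

(a) *$Z_0\le1$, and $q_{T-1}\cdot Y_T=S_T/S_T^Q$ for every policy.*

(b) *$\bar Y_t(\ell)\le Y_t(\ell)$ for lots bought before $t$. For every policy,*
$$\sum_i q_t(i,t)\bar Y_t(i,t)\le\sum_{\ell=(i,s):\,s<t}\big(q_{t-1}(\ell)-q_t(\ell)\big)Y_t(\ell),$$
*where the right side is read as $Z_0$ when $t=0$.*

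(c) *$Y_t(\ell)\le(1+\delta)Y_t(\ell')$ for lots $\ell,\ell'$ of the same asset.*

(d) *$Y_t(\ell)\ge\Gamma^{-1}Z_tP_t(\ell)$ and $\bar Y_t(\ell)\le\Gamma^2Z_tP_t(\ell)$.*

**Proof:** We start from the usual first order condition (Algoet and Cover, 1988). For any policy and $0<\alpha\le\frac12$, optimality gives
$$\mathbf E_Q\Big[\alpha^{-1}\log\big(1+\alpha(S_T/S_T^Q-1)\big)\Big]\le0.$$
The integrand is at least $-2$, so letting $\alpha\to0$ and using Fatou's lemma gives $\mathbf E_Q[S_T/S_T^Q]\le1$.

Set $Z_T=1/S_T^Q$ and $Y_T=Z_TF_T$. Working backwards, with values in $(0,\infty]$, define
$$Z_t=\max_i\frac{\bar Y_t(i,t)}{P_t(i)},\qquad Y_t(\ell)=\max\big\{Z_tF_t(\ell),\ \bar Y_t(\ell)\big\}. \tag{5}$$
Consider the policy that holds one lot at a time and always makes the choice attaining the maximum in (5). Backward induction shows that it has $\mathbf E_Q[S_T/S^Q_T]=Z_0$. Hence $Z_0\le1$, and forward induction in (5) shows that all the prices are finite. This proves (a).

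Part (b) follows on multiplying (2) by $Z_t$. Part (c) follows from Assumption 1 by backward induction. The first bound in (d) is immediate from (5). For the second, (c) gives $\bar Y_t(i,s)\le(1+\delta)\bar Y_t(i,t)\le\Gamma^2Z_tP_t(i)$. ∎

Next we describe how to sample a book. Fix an integer $K\ge\max\{1,2\delta^2\}$ and put
$$\kappa=(1-\delta^2/K)^{-1},\qquad\text{so that}\qquad 1\le\kappa\le2,\quad \log\kappa\le2\delta^2/K. \tag{6}$$
Let $q$ be a book on a finite set of lots, with $|q|$ shares in total. Draw $K$ lots independently with probabilities $q/|q|$, and assign $\kappa|q|/K$ shares to each draw. We call the result the *$K$-sample* $\tilde q$, and set $\tilde q=0$ if $q=0$. Writing $\tilde{\mathbf E}$ for expectation over the draws, we have $\tilde{\mathbf E}\tilde q=\kappa q$.

**Lemma 3** *Let $y$ be a positive vector with $\max y\le(1+\delta)\min y$. For $A\ge0$ and books $0\le q'\le q$ with $q\neq0$,*
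$$\tilde{\mathbf E}\log\big(A+(q-q')\cdot y+\tilde q'\cdot y\big)\le\tilde{\mathbf E}\log\big(A+\tilde q\cdot y\big). \tag{7}$$

**Remark 1** *Exchanging shares for their value in cash removes sampling noise, which helps a logarithmic investor. The lemma says that the factor $\kappa$, which is forfeited on those shares, always outweighs this gain.*

**Proof:** Let $y_1,\dots,y_K$ be the values of $y$ at the draws. Put
$$X=A+\frac{\kappa|q|}{K}\sum_k y_k,\qquad \Phi(A,q)=\tilde{\mathbf E}\log X.$$
Let $X^\ell$ be $X$ with $y_1$ replaced by $y(\ell)$. The derivative of $q/|q|$ with respect to $q(\ell)$ is $(e_\ell-q/|q|)/|q|$, where $e_\ell$ is the unit vector. Using symmetry of the draws and then $\log z\ge1-1/z$, we get
$$\begin{aligned}
\frac{\partial\Phi}{\partial q(\ell)}
&=\kappa\,\tilde{\mathbf E}\frac{y_1}{X}+\frac{K}{|q|}\,\tilde{\mathbf E}\log\frac{X^\ell}{X}\\
&\ge\kappa\,\tilde{\mathbf E}\Big[\frac{y_1}{X}+\frac{y(\ell)-y_1}{X^\ell}\Big]\\
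&=\kappa\,\tilde{\mathbf E}\Big[\frac1X\Big(y(\ell)-\frac{\kappa|q|\,(y(\ell)-y_1)^2}{K\,X^\ell}\Big)\Big].
\end{aligned}$$
Now $X^\ell\ge\kappa|q|\min y$ and $|y(\ell)-y_1|\le\delta\min y$. Therefore
$$\frac{\partial\Phi}{\partial q(\ell)}\ge\kappa\Big(1-\frac{\delta^2}{K}\Big)y(\ell)\,\tilde{\mathbf E}\frac1X=y(\ell)\frac{\partial\Phi}{\partial A}.$$
It follows that $\Phi$ is non-increasing along the segment from $(A,q)$ to $(A+(q-q')\cdot y,\ q')$. When $q'=0$ the end point is included by continuity. ∎

A *sketch* of a policy is a sequence of random non-zero books $\hat q_0,\dots,\hat q_{T-1}$. Here $\hat q_t$ involves only lots bought by date $t$, and its distribution is a function of $\omega_1^t$. The sketch has *loss* $L$ if, for every $Q$ and every path,
$$\log\frac{S_T}{S_T^Q}\le L+\sum_{t=0}^{T-1}\tilde{\mathbf E}\log\frac{\hat q_t\cdot Y_{t+1}}{\hat q_t\cdot\bar Y_t}. \tag{8}$$
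It is essential that one sketch serves all $Q$. Define
$$B_T=(\delta d)^{2/3}T^{1/3}+d\log^2(dT).$$

**Lemma 4** *Let $T=2^J$. There are sets $\mathcal A_t$, depending only on $\omega_1^t$ and with $\log|\mathcal A_t|\le CB_T$, such that every policy has a sketch with $\hat q_t\in\mathcal A_t$ and loss at most $CB_T$.*

**Proof:** *Grouping.* At date $t$, cut the purchase dates $0,\dots,t$ into consecutive intervals whose lengths are the powers of two in the binary expansion of $t+1$, longest first. The lots of one asset in an interval of length $2^j$ form a *group of level $j$*. There are at most $N=d(J+1)$ groups.

Let $2^{j(t)}$ be the largest power of two dividing $t+1$. In passing from date $t-1$ to date $t$, the groups of level below $j(t)$ merge with the new lots into $d$ groups of level $j(t)$. The other groups persist. Each value $j$ occurs as $j(t)$ at most $T/2^j$ times.

Put $k=1+(\delta^2T/d)^{1/3}$ and $u_j=2^j/k$, and define
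$$w_j=\begin{cases}u_j^{-2},&u_j\le1,\\ u_j^{-1/2},&u_j>1,\end{cases}\qquad K_j=\lceil2\Gamma^4\rceil+\lfloor kw_j\rfloor .$$
Then $K_j\ge\max\{2\delta^2,kw_j\}$. Let $\kappa_j$ correspond to $K_j$ as in (6). Form $\tilde q_t$ by replacing the holdings in each group of level $j$, independently, by their $K_j$-sample. Set $X_0=Z_0$ and $X_t=\tilde q_{t-1}\cdot Y_t$.

*Trading.* We claim that for every $A\ge0$,
$$\tilde{\mathbf E}\log(A+\tilde q_t\cdot\bar Y_t)\le\log\kappa_{j(t)}+\tilde{\mathbf E}\log(A+X_t). \tag{9}$$
Apply Lemma 3 with $y=Y_t$ to each group of date $t-1$ in turn, conditioning on the draws in the other groups. Lemma 2(c) permits this. Take $q'$ to be the holdings of $q_t$ in a group that persists, and $q'=0$ in a group that merges. We obtain
$$\tilde{\mathbf E}\log(A+X_t)\ge\tilde{\mathbf E}\log\big(A+b+\tilde q_t^{\,\mathrm{old}}\cdot Y_t\big).$$
Here $\tilde q_t^{\,\mathrm{old}}$ is the part of $\tilde q_t$ in the persisting groups. The number $b$ is the $Y_t$-value of all shares sold at date $t$, plus that of the shares retained in the merging groups. For $t=0$ the display holds with $b=Z_0$.

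By Lemma 2(b), $b$ is at least the $\bar Y_t$-value of the holdings of $q_t$ in the new groups, and $Y_t\ge\bar Y_t$. Jensen's inequality, applied to the draws in the new groups, thus bounds the left side of (9) by
$$\tilde{\mathbf E}\log\big(A+\kappa_{j(t)}b+\tilde q_t^{\,\mathrm{old}}\cdot Y_t\big).$$
This proves (9).

*Rounding.* Let $m_t=q_t\cdot P_t$. Round the fraction of $m_t$ held in each group up to a multiple of $1/(NT)$, and scale up the sample of that group in the same proportion. Denote the resulting book by $m_t\hat q_t$.

The added shares have market value at most $2m_t/T$. By Lemma 2(d), their $\bar Y_t$-value is at most $A_t=2\Gamma^2Z_tm_t/T$. For $t\ge1$ we have $m_t\le\Gamma\,q_{t-1}\cdot P_t$ by (2), and $X_t\ge\Gamma^{-1}Z_t\,q_{t-1}\cdot P_t$ by Lemma 2(d). Hence, whatever the draws,
$$A_t\le2\Gamma^4X_t/T. \tag{10}$$
This also holds at $t=0$, where $m_0=1$. Taking $A=A_t$ in (9) gives
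$$\tilde{\mathbf E}\log\frac{\hat q_t\cdot Y_{t+1}}{\hat q_t\cdot\bar Y_t}\ge\tilde{\mathbf E}\log X_{t+1}-\tilde{\mathbf E}\log X_t-\log\kappa_{j(t)}-\frac{2\Gamma^4}{T}.$$

*The loss.* We sum over $t$. We have $X_0\le1$. Lemma 3 with $q'=0$ in every group, together with Lemma 2(a), gives $\tilde{\mathbf E}\log X_T\ge\log(S_T/S_T^Q)$. So (8) holds with $L=2\Gamma^4+\sum_t\log\kappa_{j(t)}$. Since $\delta^2T\le dk^3$,
$$\sum_t\log\kappa_{j(t)}\le\sum_j\frac{T}{2^j}\cdot\frac{2\delta^2}{kw_j}\le2dk\sum_j\min\{u_j,u_j^{-1/2}\}\le12\,dk .$$

*Counting.* Given the prices, $\hat q_t$ is determined by the rounded fractions and by the multiset of draws in each group. Let $\mathcal A_t$ consist of all books that can be formed from such data. The fractions take at most $(NT+1)^N$ values. The logarithm of the number of multisets of size $K$ from $H$ lots is at most
$$\log\binom{H+K}{K}\le\min\Big\{H\log\big(e(1+K/H)\big),\ K\log\big(e(1+H/K)\big)\Big\},$$
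and both expressions on the right increase with $K$.

In a group of level $j$, the first $\lceil2\Gamma^4\rceil$ draws contribute at most $\lceil2\Gamma^4\rceil\log T$ to $\log|\mathcal A_t|$. The remaining draws contribute at most
$$k\,u_j\log\big(e(1+u_j^{-3})\big)\ \text{ if }u_j\le1,\qquad k\,u_j^{-1/2}\log\big(e(1+u_j^{3/2})\big)\ \text{ if }u_j>1 .$$
Because the $u_j$ are geometric with ratio 2, these terms sum to $O(k)$. Thus $\log|\mathcal A_t|\le C\big(dk+d\log^2(dT)\big)$. Finally, $dk=d+(\delta d)^{2/3}T^{1/3}$. ∎

A *trained policy* with horizon $T$ is one that may also depend on $T$ further outcomes $\omega'_1,\dots,\omega'_T$. These are drawn independently from the same market and are seen in advance.

**Lemma 5** *Let $\mathcal A_t$ be sets of bounded size that depend only on $\omega_1^t$. Suppose that, for every market $\mu$, some policy attaining $V_T(\mu)$ has a sketch with $\hat q_t\in\mathcal A_t$ and loss $L$. Then there is one trained policy such that, in every market,*
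$$\mathbf E\log S_T\ge V_T(\mu)-L-\log2-\frac1T\sum_{t=0}^{T-1}\mathbf E\log|\mathcal A_t| . \tag{11}$$

**Proof:** Draw $\mu$ from a prior on finitely many markets. Given $\mu$, draw the $\omega'_u$ and $\omega_t$ independently from $\mu$. Draw the sketch $\hat q_t$ of the optimal policy for $\mu$ using independent randomness.

For $0\le u<T$, put $D_u=(\omega'_1,\dots,\omega'_u)$, and let $Q_u$ be the conditional distribution of $\omega_1^T$ given $D_u$. Then $S_T^{Q_u}$ is the wealth of a trained policy.

Take $Q=Q_u$ in (8). For fixed values of $D_u$, $\omega_1^t$ and $\hat q_t$, the ratio in the $t$-th term is a function of $\omega_{t+1}$ with mean one under $Q_u(\cdot\mid\omega_1^t)$. By Jensen's inequality, the expected logarithm of such a function under any distribution is at most the relative entropy of that distribution with respect to $Q_u(\cdot\mid\omega_1^t)$. Apply this to the conditional distribution of $\omega_{t+1}$ given $(D_u,\omega_1^t,\hat q_t)$. With $I$ denoting mutual information, we get
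$$\mathbf E\,V_T(\mu)-\mathbf E\log S_T^{Q_u}\le L+\sum_{t=0}^{T-1}I(\omega_{t+1};\hat q_t\mid D_u,\omega_1^t). \tag{12}$$

Given $\mu$, both $\omega_{t+1}$ and $\omega'_{u+1}$ have distribution $\mu$ and are independent of $(D_u,\omega_1^t,\hat q_t)$. So the first may be replaced by the second in (12). Since $\hat q_t$ does not depend on $u$, the chain rule gives
$$\sum_{u=0}^{T-1}I(\omega'_{u+1};\hat q_t\mid D_u,\omega_1^t)=I(\omega'_1,\dots,\omega'_T;\hat q_t\mid\omega_1^t)\le\mathbf E\log|\mathcal A_t| .$$
Hence, for some $u$, the left side of (12) is at most $L+T^{-1}\sum_t\mathbf E\log|\mathcal A_t|$.

It remains to remove the prior. For a trained policy $\pi$, let $f(\pi,\mu)$ be $\mathbf E\log\big((S_T^\pi+S_T^0)/2\big)$ minus the right side of (11). The trained policies form a compact convex set. On this set $f(\cdot,\mu)$ is concave, and by (3) it is finite and continuous. We have shown that every prior on finitely many markets admits a $\pi$ for which $f$ has a non-negative average.

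The minimax theorem (Sion, 1958) states that $\max\min=\min\max$ for a continuous concave-convex function on a product of two compact convex sets. So any finitely many of the closed sets $\{\pi:f(\pi,\mu)\ge0\}$ intersect. By compactness they all contain a common $\pi$. The average of $\pi$ and $\pi^0$ satisfies (11). ∎

We can now define the universal policy $\hat\pi$. It follows $\pi^0$ in the first period. At each date $T=1,2,4,\dots$ it sells everything. Until date $2T$ it then invests the proceeds in the trained policy given by Lemmas 4 and 5, using $\omega_1^T$ as the training data.

**Theorem 1** *Let $\Omega$ be countable and let the cost rule satisfy Assumption 1. For every market $\mu$ and every $n\ge1$,*
$$R_n(\hat\pi,\mu)\le C\Big((\delta d)^{2/3}n^{1/3}+d\log^3(dn)\Big), \tag{13}$$
*where $C$ depends only on $\Gamma$.*

**Remark 2** *The policy uses neither $\mu$ nor $n$. The bound does not depend on $\Omega$, and it requires no bound on the ratios $x(i)/x(j)$.*

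**Proof:** Log wealth, and hence regret, is additive over the epochs $[T,2T]$. By (3), the first period contributes at most $\log(\Gamma^2d)$. By Lemmas 4, 5 and 1(b), a complete epoch contributes at most $CB_T$. Lemma 1(c), applied conditionally on the training data, shows that an incomplete epoch contributes at most $3\log\Gamma$ more. Summing over the powers of two $T\le n$ gives (13). ∎

The guarantee also holds along almost every path. Let $\hat S_n$ be the wealth of $\hat\pi$.

**Corollary 1** *Under the hypotheses of Theorem 1, fix a market and any policy $\pi$, which may depend on the market. Almost surely,*
$$\log\big(S^\pi_n/\hat S_n\big)\le n^{1/3}\log^2n\qquad\text{for all large }n.$$

**Proof:** Let $T$ be a large power of two and put $a=T^{1/3}\log^{3/2}T$. Let $\sigma$ be the first date with $S^\pi_\sigma\ge e^a\hat S_\sigma$. Consider the policy that follows $\pi$ until $\sigma$, sells out, and then copies $\hat\pi$ as in Lemma 1(a). On $\{\sigma\le T\}$ its wealth satisfies $S'_T\ge e^a\Gamma^{-3}\hat S_T$. Averaging it with $\hat\pi$ and using $V_T\le Tg$, we find
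$$R_T(\hat\pi,\mu)\ge\mathbf E\log\frac{S'_T+\hat S_T}{2\hat S_T}\ge(a-3\log\Gamma)\,\mathbf P(\sigma\le T)-\log2 .$$
By (13), $\mathbf P(\sigma\le T)=O(\log^{-3/2}T)$. This is summable over powers of two, and the Borel–Cantelli lemma completes the proof. ∎

**Remark 3** *For continuous rules, countability can be dropped from Theorem 1. Let $\omega=\mathbf x$ range over $(0,\infty)^d$. Suppose that changing every log price relative by at most $\eta$ changes $\log c_i$, on sequences of length $m$, by at most $L_0m\eta$. In the epoch of length $T$, round the log price relatives to multiples of $1/T$.*

*Specify a policy by the fraction of each lot that it sells and the proportions in which it reinvests. Its true and rounded wealth then differ by a factor of at most $e^{L_0+1}$. In the rounded market the discarded digits amount to private randomization, which cannot raise $V_T$. So (13) holds for all Borel markets, with $C$ depending also on $L_0$.*

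We end this section with the flat tax of Constantinides (1983) and Dybvig and Koo (1996). Asset 1 is a bank account, with $c_1=1$ and $x(1)\ge1$. The other assets are stocks. Their gains are taxed, and their losses rebated, at a rate $0<\tau<1$:
$$F_t(i,s)=(1-\tau)P_t(i)+\tau P_s(i). \tag{14}$$
For a market $\mu$, put $v_i=\mathbf E\min\{\log^+x(i),1\}$.

**Theorem 2** *In the flat tax model, let $\Omega$ be countable, and suppose that all price relatives are at least $r\in(0,1]$. The conclusions of Theorem 1 and Corollary 1 hold, with $\Gamma$ and $\delta$ determined by $\tau$ and $r$. Moreover, there is a policy $\pi$ such that, in every market with $v_2,\dots,v_d>0$ and for all $n\ge1$,*
$$R_n(\pi,\mu)\le C(\tau,r)\,\log^3(dn)\sum_{i=2}^d\frac1{v_i}. \tag{15}$$

**Proof:** We use Constantinides' observation that losses should be realized at once. Modify any policy as follows. Whenever a share that it keeps is priced below its current purchase price, sell the share, buy it back, and leave the rebate in the bank until the original policy sells that share. By (14), the rebates make up for the lower purchase price, so wealth is not reduced at any date.

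The modified policy never carries a lot at a loss. For the lots that it holds, therefore, $c_i\le1-\tau+\tau/r$. Capping $c_i$ at this value leaves $V_n$ unchanged. Conversely, a policy for the capped rule can be run under (14), with the surplus left in the bank. The capped rule satisfies Assumption 1, which proves the first assertion. We use the capped rule from now on.

For (15) we give a smaller sketch of an optimal policy that never carries a loss. Because of the bank account, (5) gives $Z_t\ge\mathbf E_Q[Z_{t+1}\mid\omega_1^t]$. Backward induction in (5) then gives, for each stock,
$$|Y_t(i,s)-Y_t(i,s')|\le|P_s(i)-P_{s'}(i)|\,Z_t .$$
Call a stock lot *deep* at date $t$ if $P_s(i)\le P_t(i)/T$. Since $Y_{t+1}(i,s)\ge(1-\tau)rP_t(i)Z_{t+1}$, the values of $Y_{t+1}$ on the deep lots of one stock differ by a factor of at most $\alpha=1+1/((1-\tau)rT)$. The same is then true of $\bar Y_t$. All bank lots have equal shadow prices.

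Move the deep shares of each stock into its earliest deep lot, and all bank shares into the lot $(1,t)$. Any other lot $(i,s)$ in the book satisfies
$$P_t(i)/T<P_s(i)=\min_{s\le u\le t}P_u(i). \tag{16}$$
The book is now supported on a set of $N_t\le dT$ lots determined by $\omega_1^t$. Round the fraction of $m_t=q_t\cdot P_t$ in each lot up to a multiple of $1/(N_tT)$, and call the result $m_t\hat q_t$.

Put $X_0=Z_0$ and $X_t=q_{t-1}\cdot Y_t$. Lemma 2(b) and the argument for (10) give
$$m_t\hat q_t\cdot Y_{t+1}\ge X_{t+1}/\alpha,\qquad m_t\hat q_t\cdot\bar Y_t\le(\alpha+\Gamma^4/T)\,X_t .$$
So this sketch has loss at most $C(\tau,r)$, and it takes values in a set with $\log|\mathcal A_t|\le N_t\log(dT^2+1)$.

To bound $\mathbf EN_t$, fix a stock. The sequence $W_k=\log\big(P_t(i)/P_{t-k}(i)\big)$ is a random walk, which we extend to all $k\ge0$. Condition (16) says that $k=t-s$ satisfies $W_k=\max_{j\le k}W_j<\log T$.

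After each such $k$, the running maximum truncated at $1+\log T$ rises by at least $\min\{(W_{k+1}-W_k)^+,1\}$. This quantity has conditional mean $v_i$, and the total rise is at most $1+\log T$. Hence
$$\mathbf EN_t\le d+(1+\log T)\sum_{i\ge2}1/v_i .$$
Lemma 5 and the summation over epochs in Theorem 1 now give (15). ∎

## 4 A matching lower bound

We adapt the horse race with costs of Iyengar and Cover (2000), and use a product prior in the manner of Assouad (1983). Races are rare. Between races an investor can collect lots with different fee prospects, but must learn which prospects are favorable.

**Theorem 3** *Let $d\ge2$ and $0<\delta\le1$. There are a countable outcome set with $x(i)/x(j)\le134d$, and a cost rule with $(1+\delta)^{-1}\le c_i\le1$, for which the following holds. For every $n\ge9d/\delta^2$ and every policy $\pi$, some finitely supported market has*
$$R_n(\pi,\mu)\ge10^{-5}(\delta d)^{2/3}n^{1/3}.$$

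**Remark 4** *The rule pays no rebates, satisfies Assumption 1 with $\Gamma=2$, and does not depend on $n$. It can be made a function of prices alone. Indeed, multiplying each $\mathbf x(\omega)$ by a scalar in $[1,2]$ that identifies $\omega$ changes no regret.*

**Proof:** *The rule.* Put
$$\beta=\frac{\delta}{2+\delta}\in\Big[\frac\delta3,\frac13\Big],\qquad \bar c=\frac1{1+\beta}\ge\frac34,\qquad \eta=\frac1{100d}.$$
There are two kinds of outcome. A *quiet* outcome is a positive integer $a$, and all its price relatives are 1. A *race* is a pair $(k,y)$, where $k$ is the winning asset and $y$ is a finite sequence of signs, padded with zeros. It has $x(k)=1$, and $x(j)=\bar c\eta$ for $j\ne k$.

A lot has *label* $a$ if the first outcome after its purchase is the quiet outcome $a$. It is *open* until the first race $(k,y)$ after its purchase, and *settled* from then on. An open lot has $c=1$. A settled lot has $c=\bar c(1+\beta y_a)$ if it is a lot of the winner $k$ of that race and has label $a$. Every other settled lot has $c=\bar c$. All these values lie in $[(1+\delta)^{-1},1]$.

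*The markets.* Put $z=(\beta^2n/d)^{1/3}\ge1$, and
$$M=\lceil8z\rceil,\qquad p=\frac1{M+1},\qquad \epsilon=\frac\beta M .$$
For $\theta\in\{-1,1\}^{d\times M}$ define $\mu_\theta$ as follows. Each quiet outcome $1,\dots,M$ has probability $p$. With the remaining probability $p$ there is a race. Its winner $k$ is uniform, and given $k$ the signs $y_1,\dots,y_M$ are independent with means $\epsilon\theta_{k,a}$. We draw $\theta$ uniformly.

*Accounting.* Let $i$ be the last winner, with $i=1$ before the first race. Put $w_i=1$, and $w_j=1/\bar c$ for $j\ne i$. Let $U$ be the market value of the open lots plus the sale value of the settled lots, where settled lots of asset $j$ are weighted by $w_j$. Then $S_t\le U\le S_t/\bar c$.

Quiet outcomes do not change $U$. Trading cannot increase $U$, and preserves it if the only settled lots sold belong to asset $i$.

After trading, let $h_jU$ be the sale value of the settled lots of asset $j$ plus $\bar c$ times the market value of its open lots. Then $\sum_jw_jh_j\le1$, with equality when asset $i$ has no open lots. Let $h_{j,a}U$ be $\bar c$ times the market value of the open lots of asset $j$ with label $a$. A race $(k,y)$ multiplies $U$ by
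$$r_k\Big(1+\sum_au_ay_a\Big),\qquad\text{where}\quad r_k=h_k+\eta\sum_{j\ne k}h_j,\quad u_a=\frac{\beta h_{k,a}}{r_k}. \tag{17}$$
Note that $\sum_au_a\le\beta\le\frac13$.

Write $r=(\mathrm{Id}+E)h$. The matrix $E$ is symmetric and non-negative, with row sums at most $1/100$. Therefore
$$\|(\mathrm{Id}+E)^{-1}v-v\|_\infty\le\|v\|_\infty/99\qquad\text{for all }v.$$
Define $\sigma=(\mathrm{Id}+E)^{-1}w$, $r^*_k=1/(d\sigma_k)$ and $h^*=(\mathrm{Id}+E)^{-1}r^*$. Since $1\le w_j\le\frac43$,
$$0.98\le\sigma_k\le1.35,\qquad\frac{0.74}d\le r_k^*\le\frac{1.03}d,\qquad\frac{0.72}d\le h_k^*\le\frac{1.05}d. \tag{18}$$
We have $w\cdot h^*=\sigma\cdot r^*=1$, and every book has $\sigma\cdot r=w\cdot h\le1$. Jensen's inequality then gives
$$\frac1d\sum_k\log r_k\le\frac1d\sum_k\log r_k^*=:g_0. \tag{19}$$
By symmetry, $g_0$ does not depend on $i$.

*An investor who does not know $\theta$.* The posterior distribution of $\theta$ is a product distribution. Given the past, and given that the next outcome is a race won by $k$, the signs $y_a$ are therefore independent. Their means are $m_a=\epsilon\,\mathbf E[\theta_{k,a}\mid\omega_1^t]$, and their variances are at least $\frac34$.

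For $|s|\le\frac13$ we have $\log(1+s)\le s-s^2/4$. So the conditional mean of $\log(1+\sum_au_ay_a)$ is at most
$$\sum_a\Big(u_am_a-\frac3{16}u_a^2\Big)\le\frac43\sum_am_a^2 .$$
Given the other coordinates of $\theta$, one outcome carries at most $p\epsilon^2/d$ nats of information about $\theta_{k,a}$. The coordinates are independent, so $I(\theta_{k,a};\omega_1^t)\le np\epsilon^2/d$ for $t\le n$. Pinsker's inequality gives $\mathbf E\,m_a^2\le2np\epsilon^4/d$. Combining this with (17) and (19), and using $Mp\le1$ and $M^3\ge512\beta^2n/d$, we obtain
$$\mathbf E\log S_n^\pi\le np\Big(g_0+\frac{3n\epsilon^4}{d}\Big)\le np\Big(g_0+\frac{3\beta^2}{512M}\Big), \tag{20}$$
where the expectation includes the average over $\theta$.

*An investor who knows $\theta$.* Follow $\pi^0$ until the first race. After each race, sell shares of the winner and buy the other assets so as to restore $h=h^*$.

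After a quiet outcome $a$, the lots bought at the previous date acquire the label $a$. If this is the first occurrence of $a$ since the last race, then for each asset $k\ne i$ with $\theta_{k,a}=1$ keep enough of its lot to make $h_{k,a}=r_k^*/(4M)$. Hold that part until the next race. Sell and buy back all the rest of the newly labelled lots, at no cost.

We check that this is feasible. The policy has $\sum_au_a\le\beta/4\le\frac1{12}$. By (17) and (18), each loser has $h_j\le0.02/d$ just after a race. This also holds after the first race. Restoring $h^*$ thus requires only purchases of the losers, and these contribute at least $0.7/d$ to each $h_j$. The labelled lots need at most $r_j^*/4<0.7/d$ of this. All the trades preserve $U$.

Suppose that the winner $k$ has $N$ labelled lots. Each has $u_a=\epsilon/4$ and $\mathbf Ey_a=\epsilon$. Since $\log(1+s)\ge s-s^2$ for $|s|\le\frac13$, and $N\epsilon^2\le1$, the conditional mean of $\log(1+\sum_au_ay_a)$ is at least
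$$\frac{N\epsilon^2}4-\frac{N\epsilon^2}{16}-\frac{(N\epsilon^2)^2}{16}\ge\frac{N\epsilon^2}8 .$$
The probability that a given label has occurred since the last race tends to $\frac12$. The next winner differs from the last with probability at least $\frac12$, and $\theta_{k,a}=1$ with probability $\frac12$. These events are independent, so the limiting mean of $N$ is at least $M/8$. Hence
$$\mathbf E\,g(\mu_\theta)\ge p\Big(g_0+\frac{M\epsilon^2}{64}\Big)=p\Big(g_0+\frac{8\beta^2}{512M}\Big). \tag{21}$$

Finally, $M\le9z$, $M+1\le10z$ and $n\beta^2=dz^3$. So (20) and (21) give
$$\mathbf E\,R_n(\pi,\mu_\theta)\ge\frac{5\,n\beta^2}{512\,M(M+1)}\ge10^{-4}dz\ge10^{-5}(\delta d)^{2/3}n^{1/3}.$$
Some $\theta$ has regret at least this average. ∎

## 5 Conclusion

For IID markets on a countable outcome set, a universal growth optimal policy exists for any number of assets and any lot-by-lot cost rule satisfying Assumption 1. For $0<\delta\le1$ and large $n$, the minimax regret under the worst such rule is of order $(\delta d)^{2/3}n^{1/3}$. The proof does not need a small class of policies that contains the optimal one. It needs only a short randomized description of the optimal book at each date.

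Several questions remain. The rule in Theorem 3 is artificial, and we do not know the minimax rate when the charge depends only on the gain and the holding period. For the flat tax, we do not know whether the factor $\sum_i1/v_i$ in (15) can be replaced by one that depends only on $d$. Loss carry-forward links different lots and is not covered by (1). Finally, Lemma 5 proves only that a good trained policy exists, and an explicit policy with the same regret would be valuable.
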